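# CONSTANT-FACTOR OPTIMAL POINTWISE ESTIMATION OF GAUSSIAN FREE FIELDS WITH OUTLIERS VIA CONIC QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately one value of a Wiener process, or of any Gaussian free field with known parameters, can be estimated when an adversary replaces $k$ observations. We construct a polynomial-time estimator whose worst-case mean squared error is within a universal constant of that of the best estimator. This holds for every graph, every choice of times and noise variances, and every $k$. The weights of the estimator solve a continuous conic quadratic problem, and the dual of that problem yields outliers that defeat every competitor. A high-probability version needs no knowledge of $k$ and loses only an iterated logarithm. In contrast, the exact mixed-integer maximum a posteriori estimator can be polynomially suboptimal, even for an equally spaced Wiener process.

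**Key words.** Outlier detection, robust estimation, conic quadratic optimization, Markov random fields, coupling

**AMS subject classifications.** 62F35, 62M20, 62M40, 90C25

## 1. Introduction.

When a Gaussian time series is observed with Gaussian noise, the Kalman smoother is the best estimator for every choice of observation times and noise levels. A single gross error destroys this guarantee. A natural remedy is to choose the estimate and the points to discard jointly, by *maximum a posteriori* (MAP) estimation. Gómez [12] developed strong mixed-integer conic quadratic formulations of this problem for the Wiener process, and proposed an extension to Markov random fields. Subsequent work has made exact computation much faster [3, 4, 13].

This effort has a statistical purpose: to recover the process as accurately as the contaminated data allow. It is not clear that the MAP estimator does so. In the experiments of [12] with clustered outliers, it was less accurate than its own convex relaxation. We therefore ask what the smallest achievable error with $k$ outliers is in a given instance, and whether it can be achieved efficiently.

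**Contributions and outline.** We answer both questions, up to a universal constant, for pointwise estimation in any Gaussian free field with known parameters and with outliers of arbitrary positions and values (Theorem 4.1). The comparison is made instance by instance, against all estimators, with the same $k$ on both sides. No integer optimization is needed.

Three consequences follow. The optimal error is described by a weighted leave-$k$-out variance, up to constants in the error and in $k$. The size of the smallest detectable outlier is determined up to a factor $O(\sqrt{\ln n})$, where $n$ is the number of observations. The guarantee extends to ARIMA$(p,1,q)$ processes with stationary invertible increments, with a constant that depends only on the ARMA coefficients. We also show that the MAP estimator of [12] can have maximum error of order $k$ in instances where $O(\sqrt{k\ln n})$ is achievable.

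Section 2 describes the model and earlier work, and §3 analyzes the MAP estimator. In §4 we construct the new estimator and state the main theorem, and §5 gives its consequences. The proofs of these results are in §6, and §7 concludes.

**Notation.** Vectors are written in **bold**, and $\boldsymbol e$ is a vector of ones. We set $N=\{1,\dots,n\}$ and $N_0=N\cup\{0\}$. The subvector and principal submatrix indexed by $A$ are $\boldsymbol y_A$ and $\Gamma_A$. We write $x_+=\max\{x,0\}$, and $\psi_s(x)$ for the projection of $x$ onto $[-s,s]$. The standard normal distribution function is $\Phi$.

## 2. Background.

### 2.1. Wiener process and free fields.

Consider a finite connected graph with edge weights $c_{ij}>0$ and a distinguished node $0$. Set $c_{ij}=0$ for non-edges. The *Gaussian free field* on this graph is the random vector $\boldsymbol X$ with $X_0=0$ and density proportional to

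$$\exp\Big(-\frac12\sum_{\{i,j\}}c_{ij}(x_i-x_j)^2\Big).\tag{2.1}$$

A Wiener process $W$ at times $0=t_0<t_1<\cdots$ is the free field on a path with weights $1/(t_{i+1}-t_i)$. An observation of $W_{t_i}$ with independent Gaussian noise of variance $\sigma_i^2$ is a leaf attached to node $i$ with weight $1/\sigma_i^2$. The pairwise Markov random fields of [12, Appendix A.4] are also free fields once one node is pinned at zero.

More generally, let $Q$ be a positive definite precision matrix with nonpositive off-diagonal entries. Dividing coordinate $i$ by $(Q^{-1}\boldsymbol e)_i>0$ makes the row sums positive, which gives the form (2.1).

### 2.2. Model.

We wish to estimate $\theta=X_*$ at a target node $*\notin N_0$. The clean observations are $Y_i=X_i$ for $i\in N$, and we put $Y_0=0$. Since the target and the observed nodes are arbitrary, this covers smoothing, filtering, forecasting and spatial prediction. Integrating a node $l$ out of (2.1) adds $c_{il}c_{jl}/\sum_m c_{lm}$ to each $c_{ij}$, so we may assume that the node set is $N_0\cup\{*\}$.

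The data $\boldsymbol y$ may differ from $\boldsymbol Y$ in any $k$ entries. The positions and values of these outliers may depend on $\boldsymbol X$. For an estimator, that is, a Borel function $T:\mathbb R^N\to\mathbb R$, define

$$\operatorname{err}_k(T)=\sup\big\{|T(\boldsymbol y)-\theta| : \|\boldsymbol y-\boldsymbol Y\|_0\le k\big\},\qquad R_k=\inf_T\big(\mathbb E[\operatorname{err}_k(T)^2]\big)^{1/2}.$$

Thus $R_k$ is the best error achievable with knowledge of $k$ and unlimited computation.

Let $\xi_i=Y_i-\theta$ for $i\in N_0$. Then $\boldsymbol\xi\sim\mathcal N(\boldsymbol 0,\Gamma)$, where $\Gamma^{-1}$ is the weighted Laplacian with row and column $*$ removed. Put $s_i=\sqrt{\Gamma_{ii}}$. For nonempty $A\subseteq N_0$, define the *capacity* $\operatorname{cap}(A)=\boldsymbol e'\Gamma_A^{-1}\boldsymbol e$. We use three facts:

$$\Gamma\ge0\ \text{ entrywise},\qquad \Gamma_A^{-1}\boldsymbol e\ge\boldsymbol 0,\qquad \operatorname{Var}(\theta\mid\boldsymbol Y_A)=\frac1{\operatorname{cap}(A)}\ \text{ if }0\in A.\tag{2.2}$$

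The first holds because $\Gamma^{-1}$ is an M-matrix. The vector in the second lists the weights of the edges at $*$ after $N_0\setminus A$ is integrated out. The third is read from the density of $\boldsymbol\xi_A=\boldsymbol Y_A-\theta\boldsymbol e$. In particular,

$$\operatorname{cap}(N_0)^{-1/2}=R_0\le R_1\le\dots\le R_n\le s_0 .$$

### 2.3. Literature review on robust smoothing.

Likelihood-based outlier detection in time series goes back to Fox [10]. It was extended to several outliers through iterative procedures [6] and leave-$k$-out diagnostics [5]. Gómez [12] solves the joint problem exactly. When the cardinality constraint is replaced by a penalty, the problem is polynomially solvable on trees [3] and for attractive Markov random fields [13]; see [4] for other structured graphs. These results concern the computation of the estimator. Robust Kalman smoothers [1, 9] and robust kriging by weighted medians or M-estimators [14, 27] are closer in form to our estimator. To our knowledge, none of them has been compared with $R_k$.

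For independent identically distributed observations, optimal robust location estimators are due to Huber [16, 17]. We use his clipped score and his method of deriving estimators from robust tests. For nonparametric regression with adversarial outliers, worst-case rates over smoothness classes are studied in [24, 28].

The closest work is that of Chen, Koehler, Moitra and Yau [7]. For linear dynamical systems with outliers at *random* times, they give an efficient smoother that competes with an oracle knowing those times. They also show that this benchmark is unattainable when the adversary picks the times. Hopkins and Li [15] find a similar contrast for broadcast processes on trees. We allow adversarial positions and use the benchmark $R_k$. Our results do not imply those of [7], which cover vector states and a cumulative loss.

Our lower bound uses Sheffield's cluster swapping [25] and the representation of the signs of a free field by random clusters [8, 22, 23]. The step that combines scales is Lepski's method [21].

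## 3. MAP estimation and its worst-case error.

For a Wiener process with $t_i=i$ and standard normal noise, the MAP problem of [12] with a budget of $b$ discarded points is

$$\min_{|S|\le b,\ \boldsymbol x\in\mathbb R^N}\ \frac12\sum_{i=1}^n(x_i-x_{i-1})^2+\frac12\sum_{i\in N\setminus S}\Big((y_i-x_i)^2+\ln(2\pi)\Big),\qquad x_0=0.\tag{3.1}$$

In this instance $R_k=O(\sqrt k)$ for every target $W_i$ when $1\le k<n/2$. Indeed, the median of $2k+1$ consecutive entries of $\boldsymbol y$ lies in the range of the corresponding entries of $\boldsymbol Y$. The MAP estimator can do much worse.

PROPOSITION 3.1. *There are constants $c,k_0>0$ with the following property. If $k_0\le k\le n/10$, then with probability at least $1-e^{-ck}$ there is a vector $\boldsymbol y$ with $\|\boldsymbol y-\boldsymbol Y\|_0\le k$ such that, for every $b\le n/2$, every optimal solution of (3.1) satisfies $\max_i|x_i-W_i|\ge ck$.*

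*Proof.* Let $m=n-k$. Split $\{1,\dots,m\}$ into blocks of ten consecutive indices, with at most nine left over. Call a block *flat* if some affine function of $i$ is within $\gamma$ of $Y_i$ at three of its indices. Fix $\gamma>0$ so small that a block is flat with probability at most $1/100$. Flatness depends only on the increments and noise within the block, so different blocks are independent.

Put $\rho=\gamma/37$ and $\beta=\rho/7$, and choose the outliers $y_{m+j}=W_m+\beta j$ for $j=1,\dots,k$. By the Chernoff bound and the reflection principle, two events hold with probability $1-e^{-\Omega(k)}$: at most $n/200$ blocks are flat, and $|W_i-W_m|\le\beta k/40$ for all $m\le i\le n$. Assume both. Suppose, for a contradiction, that an optimal $(S,\boldsymbol x)$ has $\max_i|x_i-W_i|\le\beta k/40$.

With the convention $x_{n+1}=x_n$, optimality in $\boldsymbol x$ gives

$$2x_i-x_{i-1}-x_{i+1}=\begin{cases}y_i-x_i&i\notin S,\\0&i\in S.\end{cases}\tag{3.2}$$

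For $i\ge m$ we have $|x_i-W_m|\le\beta k/20$. Hence $m+j\notin S$ implies $\beta j\le 5\beta k/20$, and $S$ contains at least $3k/4$ of the last $k$ indices.

At least $0.4n$ of the first $m$ indices are kept, so at least $n/50-1$ blocks contain three kept indices. For large $k_0$, at least $n/100\ge k/10$ of these blocks are not flat. Each such block has a kept index with $|y_i-x_i|>\rho$. Otherwise (3.2) would place $\boldsymbol x$ within $36\rho$ of an affine function on the block, and the block would be flat.

Now modify the solution after time $m$. Interpolate linearly from $x_m$ to $y_{m+\lfloor k/2\rfloor}$, discarding the points in between, and then follow $\boldsymbol y$ and keep all remaining points. The slopes are at most $2\beta$ in absolute value, so the quadratic terms increase by at most $2\beta^2k$. The number of discarded points falls by at least $k/4$. Restore it by discarding the kept indices $i\le m$ with the largest residuals. This saves at least $\rho^2k/20>2\beta^2k$, contradicting optimality. ∎

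With $k=n/10$, the contamination level in the experiments of [12], the error is at least of order $n$, although the process itself has order $\sqrt n$.

## 4. Estimation via conic quadratic optimization.

We first construct an estimator aimed at a prescribed accuracy $\Delta$, and then show how to choose $\Delta$.

### 4.1. The estimator at a fixed scale.

Let $0<\Delta<s_0$. Split the observations into *near* and *far* ones,

$$B=\{i\in N:s_i\le\Delta\},\qquad F=N\setminus B,\qquad F_0=F\cup\{0\}.$$

Each near observation receives one full vote. The far observations and the prior receive weights $\boldsymbol a$ that solve the conic quadratic problem

$$M=\max_{\boldsymbol a\in\mathbb R_+^{F_0}}\Big\{\frac\Delta3\,\boldsymbol e'\boldsymbol a-\sqrt{\boldsymbol a'\Gamma_{F_0}\boldsymbol a}\ :\ s_ia_i\le1\ \text{ for all }i\in F\Big\}.\tag{4.1}$$

Clearly $M\ge0$. The maximum is attained because the square root is at least $s_0a_0$, by (2.2).

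For a parameter $\tau\ge1$, define the score

$$H(x;\boldsymbol y)=\sum_{i\in B}\operatorname{sign}(x-y_i)+\sum_{i\in F}a_i\,\psi_{s_i}\Big(\frac{x-y_i}\tau\Big)+\frac{a_0x}\tau .\tag{4.2}$$

It is nondecreasing in $x$, and every term involving $\boldsymbol y$ lies in $[-1,1]$. Let $I(\boldsymbol y)$ be the smallest interval containing $0,y_1,\dots,y_n$, and set

$$T_{\Delta,\tau}(\boldsymbol y)=\inf\{x\in I(\boldsymbol y):H(x;\boldsymbol y)\ge0\}.$$

Given $\boldsymbol a$, this takes $O(n\ln n)$ arithmetic operations. To measure whether scale $\Delta$ withstands $k$ outliers, define

$$\nu(r)=|\{i\in B:\xi_i\ge r\}|,\qquad p_k(\Delta)=\mathbb P\big(2\nu(21\Delta)+2k\ge|B|+M\big).\tag{4.3}$$

For $\Delta\ge s_0$ we set $T_{\Delta,\tau}=0$ and $p_k(\Delta)=0$.

### 4.2. Combining scales.

Let $T_0,T_1,\dots$ be estimators with values in $I(\boldsymbol y)$, and let $r_0\le r_1\le\cdots$ be radii tending to infinity. Their *merge* $T(\boldsymbol y)$ is the midpoint of

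$$I(\boldsymbol y)\cap\bigcap_{l\ge j}\big[T_l(\boldsymbol y)-r_l,\ T_l(\boldsymbol y)+r_l\big]$$

for the smallest $j$ that makes this set nonempty. Only radii below the length of $I(\boldsymbol y)$ need to be examined. For every $j$,

$$|T_l(\boldsymbol y)-\theta|\le r_l\ \text{ for all }l\ge j\quad\Longrightarrow\quad|T(\boldsymbol y)-\theta|\le2r_j.\tag{4.4}$$

To see this, note that the projection of $\theta$ onto $I(\boldsymbol y)$ lies in all intervals with $l\ge j$. Hence $T(\boldsymbol y)$ lies in the $j$th interval.

We use the grid $\Delta_j=2^jR_0$, $j\ge0$, which has $L=\lceil\log_2(s_0/R_0)\rceil$ points below $s_0$.

- **Known $k$.** Estimate each $p_k(\Delta_j)$ within $1/8$ by simulating $\boldsymbol\xi$. Let $\Delta$ be the first grid point whose estimate is at most $3/8$. Let $\hat T_k$ be the merge of the estimators $T_{\Delta,2^j}$ with radii $22\cdot2^j\Delta$.
- **Unknown $k$.** Given $\delta\in(0,1)$, put $\tau_j=\sqrt{2\ln(8(j+1)^2/\delta)}$. Let $\bar T_\delta$ be the merge of the estimators $T_{\Delta_j,\tau_j}$ with radii $22\tau_j\Delta_j$. This construction is deterministic.

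THEOREM 4.1. *There is a universal constant $\kappa$ such that the following holds for every model of §2.2.*

*(i) Let $0\le k\le n$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$ over $O(\ln((L+2)/\varepsilon))$ simulations, the selected scale satisfies $R_k/\kappa\le\Delta\le\kappa R_k$, and the resulting estimator satisfies*

$$\big(\mathbb E[\operatorname{err}_k(\hat T_k)^2]\big)^{1/2}\le\kappa R_k,\qquad\mathbb P\big(\operatorname{err}_k(\hat T_k)>\kappa uR_k\big)\le6e^{-u^2}\quad\text{for all }u\ge0.$$

*(ii) With probability at least $1-\delta$, simultaneously for all $0\le k\le n$,*

$$\operatorname{err}_k(\bar T_\delta)\le\kappa R_k\sqrt{\ln(2/\delta)+\ln\ln(3R_k/R_0)}.$$

We defer the proof to §6.

*Remark 4.2.* Both estimators require at most $L$ problems of the form (4.1). These have at most $n+1$ variables and do not depend on $\boldsymbol y$ or $k$. Additive accuracy $10^{-3}$ suffices (Remark 6.7). Both $L$ and the number of radii examined in a merge are polynomial in the encoding length of the model and the data, so the estimators run in polynomial time.

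*Remark 4.3.* In the instance of §3, apply part (ii) to every target with $\delta=n^{-2}$. With probability at least $1-1/n$, the maximum error is $O(\sqrt{k\ln n})$ for all $1\le k<n/2$, without knowledge of $k$.

*Example.* Suppose that $\theta$ has a very diffuse prior and is observed $n$ times with standard normal noise. For $\Delta<1$ all observations are far, and $M\approx(\Delta n/3-\sqrt n)_+$. Thus $p_k(\Delta)=0$ once $\Delta$ exceeds about $3/\sqrt n+6k/n$, and (4.2) is essentially Huber's score. For $1\le\Delta<s_0$ all observations are near, and $T_{\Delta,\tau}$ is a median. If $n=2k+1$, then $p_k(\Delta)=\mathbb P(\max_{i\in N}\xi_i\ge21\Delta)$, and the critical scale has order $\sqrt{\ln n}$. So $R_k$ can be governed by the maximum of the field, which is why we use simulation to select $\Delta$.

## 5. Consequences.

The results of this section are proved in §6.3. The constant $\kappa$ is enlarged as needed.

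### 5.1. A leave-$k$-out formula.

Define

$$\Lambda_k=\sup\Big\{\Delta>0:\ \text{some }S\subseteq N\text{ has }\sum_{i\in S}\min\{1,\Delta/s_i\}\le k\ \text{ and }\ \operatorname{Var}(\theta\mid\boldsymbol Y_{N\setminus S})\ge\Delta^2\Big\}.$$

COROLLARY 5.1. *In every model of §2.2, $\Lambda_k/4\le R_k\le\kappa\Lambda_{3k}$.*

Up to constants, corruption is therefore equivalent to deletion at a discount. At accuracy $\Delta$, erasing observation $i$ costs the adversary $\min\{1,\Delta/s_i\}$ outliers.

### 5.2. Outlier detection.

Let $R_k^{(i)}$ be the value of $R_k$ when the target is $Y_i$ and the observed set is $N\setminus\{i\}$. Consider all $\boldsymbol y$ with at most $k$ outliers outside position $i$. We say that a detection rule *succeeds at $i$ with resolution $\rho$* if, on all such $\boldsymbol y$, it accepts $i$ when $y_i=Y_i$ and flags $i$ when $|y_i-Y_i|>\rho$.

COROLLARY 5.2. *For every model of §2.2, every $k<n$ and every $\delta\in(0,1)$, a rule can be constructed in randomized polynomial time that, with probability at least $1-\delta$, succeeds at every $i$ with resolution $\kappa R_k^{(i)}\sqrt{\ln(2n/\delta)}$. For each $i$, no rule succeeds at $i$ with resolution $R_k^{(i)}/\kappa$ with probability $0.8$ or more.*

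### 5.3. ARIMA processes and misspecified models.

Let $\Sigma$ be the covariance matrix of $(\theta,\boldsymbol Y)$. A *dominated model* is a centered Gaussian vector $(\tilde\theta,\tilde{\boldsymbol Y})$ with covariance $\tilde\Sigma\preceq\Sigma$. It need not be a free field. Tildes mark quantities computed under its law, while $s_i$, $B$, $\boldsymbol a$ and $M$ always refer to the free field. Note that $\tilde\Gamma\preceq\Gamma$.

COROLLARY 5.3. *The error bounds of Theorem 4.1 hold for data from any dominated model, provided that the simulation in part (i) uses that model. If also $\Sigma\preceq\alpha^2\tilde\Sigma$, then $R_k\le\alpha\tilde R_k$, so $\hat T_k$ is optimal for the dominated model within a factor $\kappa\alpha$.*

*Example.* Consider a centered Gaussian ARIMA$(p,1,q)$ process started at zero, with stationary invertible increments. The spectral density of the increments lies between two positive constants. Let $\alpha^2$ be their ratio. The covariance of the process then lies between those of two Wiener processes whose variances have ratio $\alpha^2$. Corollary 5.3 applies with this $\alpha$ for all integer observation times, all noise variances and all $k$.

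## 6. Proof of Theorem 4.1.

### 6.1. Main idea and proof outline.

At each scale $\Delta$, we show that either the score (4.2) withstands $k$ outliers or no estimator has error much below $\Delta$. The argument has four steps.

1. If $p_k(\Delta)\le1/2$, then $T_{\Delta,\tau}$ has error $O(\tau\Delta)$ (Proposition 6.1).
2. The dual of (4.1) splits the far observations into a set that is cheap to corrupt and a set that says little about $\theta$ (Proposition 6.2).
3. A near observation with large noise costs the score two votes, but saves the adversary only one alteration. Lowering the noise threshold by a constant factor doubles the number of such observations (Proposition 6.3). This is why nothing is lost in $k$.
4. If $p_k(\Delta)\ge1/4$, we couple two copies of the model so that, with constant probability, their targets differ by $\Delta/10$ and their observations differ in at most $2k$ entries (Propositions 6.4–6.6).

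### 6.2. Formal proof.

We use the following classical results.

- *Gaussian concentration and isoperimetry* [20]. Let $f$ be an $\ell$-Lipschitz function of a standard Gaussian vector, and let $w\ge0$. Then $\mathbb P(f<\mathbb Ef-\ell w)\le e^{-w^2/2}$. If $\mathbb P(f\ge x)\ge\Phi(u)$, then $\mathbb P(f\ge x-\ell w)\ge\Phi(u+w)$.
- *FKG inequality* [18]. Multiplying a log-supermodular density on $\{0,1\}^m$ or $\mathbb R^m_+$ by a nonnegative nondecreasing function, and renormalizing, does not decrease the mean of any bounded nondecreasing function.
- *Griffiths' inequalities* [11]. Let $\boldsymbol\sigma\in\{-1,1\}^m$ have probabilities proportional to $\exp(\sum J_{ij}\sigma_i\sigma_j)$ with $J\ge0$. Then products of coordinates have nonnegative means and nonnegative covariances.

For $\Delta<s_0$, put $d=\lceil(|B|+M)/2-k\rceil$, so that $p_k(\Delta)=\mathbb P(\nu(21\Delta)\ge d)$. If $1\le d\le|B|$, let $\xi_{(d)}$ be the $d$th largest entry of $\boldsymbol\xi_B$. It is a $\Delta$-Lipschitz function of a standard Gaussian vector, because each entry has variance at most $\Delta^2$. The same is true in any dominated model.

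PROPOSITION 6.1. *In any dominated model, if $\tilde p_k(\Delta)\le1/2$ and $\tau\ge1$, then*

$$\mathbb P\big(\operatorname{err}_k(T_{\Delta,\tau})>22\tau\Delta\big)\le4e^{-\tau^2/2}.$$

*Proof.* We drop the tildes on random variables. If $\Delta\ge s_0$, the error is $|\xi_0|$ and the claim is a Gaussian tail bound. Otherwise let $r=(21+\tau)\Delta$, so that $\tau\Delta\le r\le22\tau\Delta$. Then

$$H(\theta+r;\boldsymbol Y)\ge|B|-2\nu(r)+f(\boldsymbol\xi),\qquad f(\boldsymbol\xi)=\sum_{i\in F}a_i\psi_{s_i}(\Delta-\xi_i/\tau)+a_0(\Delta-\xi_0/\tau).$$

For $i\in F$ we have $\Delta<s_i$. Since $\xi_i$ is symmetric,

$$\mathbb E\,\psi_{s_i}(\Delta-\xi_i/\tau)=\int_0^\Delta\mathbb P(|u-\xi_i/\tau|\le s_i)\,du\ge\Delta\,\mathbb P(0\le\xi_i\le s_i)\ge\frac\Delta3 .$$

Hence $\mathbb Ef\ge\Delta\boldsymbol e'\boldsymbol a/3$. Every difference $f(\boldsymbol\xi^1)-f(\boldsymbol\xi^2)$ has the form $\boldsymbol w'(\boldsymbol\xi^2-\boldsymbol\xi^1)_{F_0}/\tau$ with $\boldsymbol 0\le\boldsymbol w\le\boldsymbol a$. Because $\Gamma\ge0$ entrywise,

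$$\boldsymbol w'\tilde\Gamma_{F_0}\boldsymbol w\le\boldsymbol w'\Gamma_{F_0}\boldsymbol w\le\boldsymbol a'\Gamma_{F_0}\boldsymbol a .$$

So $f$ is a Lipschitz function of a standard Gaussian vector, with constant $\sqrt{\boldsymbol a'\Gamma_{F_0}\boldsymbol a}/\tau$. Concentration gives $\mathbb P(f<M)\le e^{-\tau^2/2}$.

The hypothesis forces $d\ge1$. We claim that $\mathbb P(\nu(r)\ge d)\le\Phi(-\tau)$. This is trivial if $d>|B|$. Otherwise, if it failed, isoperimetry applied to $\xi_{(d)}$ would give $\tilde p_k(\Delta)>1/2$.

Thus $H(\theta+r;\boldsymbol Y)>2k$ with probability at least $1-2e^{-\tau^2/2}$. Each outlier changes the score by at most $2$, so on this event $H(\theta+r;\boldsymbol y)>0$ whenever $\|\boldsymbol y-\boldsymbol Y\|_0\le k$. By symmetry, $H(\theta-r;\boldsymbol y)<0$ for all such $\boldsymbol y$ with the same probability bound. The score is nonpositive to the left of $I(\boldsymbol y)$, so these two inequalities imply $|T_{\Delta,\tau}(\boldsymbol y)-\theta|\le r$. ∎

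PROPOSITION 6.2. *If $\Delta<s_0$, there is a set $S\subseteq F$ such that*

$$\sum_{i\in S}\frac\Delta{s_i}\le6M\qquad\text{and}\qquad\operatorname{cap}(F_0\setminus S)\le\frac{36}{\Delta^2}.$$

*Proof.* We have $\sqrt{\boldsymbol a'\Gamma_{F_0}\boldsymbol a}=\max_{\boldsymbol h\in E}\boldsymbol a'\boldsymbol h$, where $E=\{\boldsymbol h:\boldsymbol h'\Gamma_{F_0}^{-1}\boldsymbol h\le1\}$ is compact and convex. By the minimax theorem [26], some $\boldsymbol h\in E$ satisfies

$$M=\sup\Big\{\sum_{i\in F_0}a_i(\Delta/3-h_i):\boldsymbol a\text{ feasible in (4.1)}\Big\}.$$

Since $a_0$ has no upper bound, $h_0\ge\Delta/3$, and then $M=\sum_{i\in F}(\Delta/3-h_i)_+/s_i$. The set $S=\{i\in F:h_i<\Delta/6\}$ therefore satisfies the first inequality.

Let $A=F_0\setminus S$ and $\boldsymbol u=\Gamma_A^{-1}\boldsymbol e$, which is nonnegative by (2.2). Then

$$\frac\Delta6\operatorname{cap}(A)\le\boldsymbol u'\boldsymbol h_A\le\sqrt{\boldsymbol u'\Gamma_A\boldsymbol u}=\sqrt{\operatorname{cap}(A)},$$

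which gives the second. ∎

PROPOSITION 6.3. *If $\tilde p_k(\Delta)\ge1/4$ in some dominated model, then $\mathbb P(\nu(\Delta)\ge2d)\ge0.97$ in the free field.*

*Proof.* Rescale so that $\Delta=1$. The hypothesis gives $d\le|B|$, and we may assume $d\ge1$. Since $1/4\ge\Phi(-1)$, isoperimetry yields $\mathbb P(\tilde\xi_{(d)}\ge17)\ge\Phi(3)$.

Represent the free field as

$$\boldsymbol\xi_B=\tfrac12(\boldsymbol Z^1+\boldsymbol Z^2+\boldsymbol Z^3+\boldsymbol Z^4)+\boldsymbol\eta,$$

where the five vectors are independent, $\boldsymbol Z^j\sim\mathcal N(\boldsymbol 0,\tilde\Gamma_B)$ and $\boldsymbol\eta\sim\mathcal N(\boldsymbol 0,\Gamma_B-\tilde\Gamma_B)$. All their entries have variance at most $1$. Let $B_j$ index the $d$ largest entries of $\boldsymbol Z^j$. Call a pair $(i,j)$ with $i\in B_j$ *bad* if $|\eta_i|>3$ or $|Z_i^l|>3$ for some $l\ne j$, and *good* otherwise.

Given $\boldsymbol Z^j$, each such pair is bad with probability at most $8\Phi(-3)$. By Markov's inequality, more than $2d$ of the $4d$ pairs are bad with probability at most $16\Phi(-3)$. So, with probability at least $1-20\Phi(-3)>0.97$, there are at least $2d$ good pairs and $Z_i^j\ge17$ for every pair. On this event the good pairs have distinct indices $i$, and each has $\xi_i\ge(17-9)/2-3=1$. ∎

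We next define the clusters used in the coupling. Fix $D>0$ and a possibly empty set $A\subseteq N_0$. Let $\boldsymbol\zeta^A$ have density proportional to (2.1), with $\zeta_*=D/\sqrt2$ and $\boldsymbol\zeta_A=\boldsymbol 0$ fixed and all other coordinates free. In particular, $\boldsymbol\zeta^\emptyset$ has the law of $\boldsymbol\xi+(D/\sqrt2)\boldsymbol e$ on $N_0$.

Given $\boldsymbol\zeta^A$, declare each edge *open* independently with probability $1-\exp(-2c_{ij}(\zeta_i\zeta_j)_+)$. Let $\mathcal C^A\subseteq N_0$ be the set of nodes joined to $*$ by an open path. The field is positive on $\mathcal C^A$, so $\mathcal C^A\cap A=\emptyset$.

The next proposition collects known properties of these clusters [2, 22, 23, 25]. The log-supermodularity in its proof is due to Karlin and Rinott [19]. We include the argument for completeness.

PROPOSITION 6.4. *(i) Reversing the sign of $\boldsymbol\zeta^A$ on $N_0\setminus\mathcal C^A$ preserves the joint law of the field and the open edges.*

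*(ii) $\mathbb P(i\in\mathcal C^\emptyset)\le D/(\sqrt\pi s_i)$.*

*(iii) $\mathbb P(|\mathcal C^A|\le2k)\ge\mathbb P(|\mathcal C^\emptyset\setminus A|\le2k)$.*

*Proof.* In the joint density, a closed edge contributes the factor $\exp(-c_{ij}(|\zeta_i|+|\zeta_j|)^2/2)$. An open edge contributes the same factor times $\exp(2c_{ij}(\zeta_i\zeta_j)_+)-1$. The sign reversal affects both ends of an open edge or neither, which proves (i).

By (i), the event $i\notin\mathcal C^\emptyset$ contributes nothing to $\mathbb E\operatorname{sign}(\zeta_i^\emptyset)$. Hence $\mathbb P(i\in\mathcal C^\emptyset)=2\Phi(D/(\sqrt2s_i))-1$, which gives (ii).

For (iii), condition on the absolute values $x_i=|\zeta_i|$ and sum over the signs. For every $A$, the set $\omega$ of open edges then has probability proportional to

$$2^{\operatorname{comp}(\omega)}\prod_{\{i,j\}\in\omega}\big(e^{2c_{ij}x_ix_j}-1\big),$$

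where $\operatorname{comp}(\omega)$ is the number of connected components. This weight is log-supermodular in $\omega$. For positive $\boldsymbol x$, increasing $\boldsymbol x$ multiplies it by a nondecreasing function of $\omega$. By the FKG inequality and continuity, the conditional probability $g(\boldsymbol x)$ that $|\mathcal C\setminus A|>2k$ is nondecreasing on $\mathbb R_+^{N_0}$.

The absolute values of $\boldsymbol\zeta^\emptyset$ have density

$$\mu(\boldsymbol x)\propto\exp\Big(-\frac12\sum_ix_i^2\sum_jc_{ij}\Big)\sum_{\boldsymbol\sigma}\exp\Big(\sum_{\{i,j\}}c_{ij}x_ix_j\sigma_i\sigma_j\Big),$$

with $x_*=D/\sqrt2$. By symmetry, we may let $\boldsymbol\sigma$ range over all sign vectors on $N_0\cup\{*\}$. For $i\ne j$, Griffiths' inequalities give

$$\frac{\partial^2\ln\mu}{\partial x_i\partial x_j}=c_{ij}\,\mathbb E[\sigma_i\sigma_j]+\sum_{l,m}c_{il}c_{jm}x_lx_m\operatorname{Cov}(\sigma_i\sigma_l,\sigma_j\sigma_m)\ge0 .$$

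Thus $\mu$ is log-supermodular, and $\mu(\cdot,\boldsymbol x_A)/\mu(\cdot,\boldsymbol 0)$ is nondecreasing in the coordinates outside $A$. The absolute values of $\boldsymbol\zeta^A$ have density proportional to $\mu(\cdot,\boldsymbol 0)$. Monotonicity of $g$ and the FKG inequality now give

$$\mathbb E_\mu[g\mid\boldsymbol x_A]\ge\mathbb E_\mu[g(\cdot,\boldsymbol 0)\mid\boldsymbol x_A]\ge\mathbb P(|\mathcal C^A|>2k).$$

Averaging over $\boldsymbol x_A$ proves (iii). ∎

PROPOSITION 6.5. *Let $D>0$ and $0\in A\subseteq N_0$. There are two coupled copies $(\theta^1,\boldsymbol Y^1)$ and $(\theta^2,\boldsymbol Y^2)$ of the model such that $\theta^2-\theta^1=D$ and $\|\boldsymbol Y^1-\boldsymbol Y^2\|_0\le2k$ with probability at least*

$$q=\Big(1-D\sqrt{\operatorname{cap}(A)/(2\pi)}\Big)\,\mathbb P\big(|\mathcal C^\emptyset\setminus A|\le2k\big).$$

*Consequently, $R_k^2\ge qD^2/4$.*

*Proof.* Let $\boldsymbol U$ and $\boldsymbol V$ have the laws of $\boldsymbol\xi$ and $\boldsymbol\xi+D\boldsymbol e$, and put $U_*=0$ and $V_*=D$. The total variation distance between the laws of $\boldsymbol U_A$ and $\boldsymbol V_A$ is

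$$2\Phi\big(D\sqrt{\operatorname{cap}(A)}/2\big)-1\le D\sqrt{\operatorname{cap}(A)/(2\pi)}.$$

Couple these subvectors maximally. Then draw the remaining coordinates of the two fields independently from their conditional laws.

Condition on $\boldsymbol U_A=\boldsymbol V_A$ and on the common value. The two fields are then independent Gaussian vectors with equal covariance, and their means are linear in the fixed coordinates. Therefore $(\boldsymbol V-\boldsymbol U)/\sqrt2$ has the law of $\boldsymbol\zeta^A$ and is independent of $\boldsymbol U+\boldsymbol V$. Draw its cluster $\mathcal C^A$.

Exchanging $U_i$ and $V_i$ on $N_0\setminus\mathcal C^A$ fixes the sum and reverses the sign of the difference there. By Proposition 6.4(i), it preserves the conditional law of the pair. Let $\hat{\boldsymbol U}$ be the first field after this exchange, and let $\hat{\boldsymbol U}=\boldsymbol U$ when $\boldsymbol U_A\ne\boldsymbol V_A$. Then $\hat{\boldsymbol U}$ has the law of $\boldsymbol U$. When $\boldsymbol U_A=\boldsymbol V_A$, it agrees with the *original* $\boldsymbol V$ on $N_0\setminus\mathcal C^A$, and in particular at node $0$.

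The fields $\hat{\boldsymbol U}-\hat U_0\boldsymbol e$ and $\boldsymbol V-V_0\boldsymbol e$ on $N_0\cup\{*\}$ both have the law of $\boldsymbol X$. By Proposition 6.4(iii), they have the required properties with probability at least $q$.

On that event, some $\boldsymbol y$ is within $k$ entries of both $\boldsymbol Y^1$ and $\boldsymbol Y^2$. The values of $\operatorname{err}_k(T)$ in the two copies thus sum to at least $D$, and their squares sum to at least $D^2/2$. Taking expectations gives $2\,\mathbb E[\operatorname{err}_k(T)^2]\ge qD^2/2$ for every $T$. ∎

PROPOSITION 6.6. *If $\tilde p_k(\Delta)\ge1/4$ in some dominated model, then for $D=\Delta/10$ and a suitable $A$, Proposition 6.5 holds with $q\ge0.47$. In particular, $\Delta\le30R_k$.*

*Proof.* The hypothesis implies $\Delta<s_0$. Take $S$ from Proposition 6.2 and let $A=F_0\setminus S$. Then $N_0\setminus A=B\cup S$ and

$$D\sqrt{\operatorname{cap}(A)/(2\pi)}\le0.6/\sqrt{2\pi}<0.24 .$$

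Write $\zeta_i^\emptyset=\xi_i+D/\sqrt2$. A node with $\xi_i\le-\Delta$ is not in $\mathcal C^\emptyset$. By Proposition 6.3 and symmetry, $|\mathcal C^\emptyset\cap B|\le|B|-2d$ with probability at least $0.97$.

By Propositions 6.2 and 6.4(ii), $\mathbb E|\mathcal C^\emptyset\cap S|\le0.6M/\sqrt\pi\le0.339M$. Hence $|\mathcal C^\emptyset\cap S|\le M$ with probability at least $0.66$. With probability at least $0.63$ both bounds hold, and then

$$|\mathcal C^\emptyset\setminus A|\le|B|-2d+M\le2k .$$

So $q\ge0.76\cdot0.63>0.47$, and $R_k^2\ge0.47\Delta^2/400\ge\Delta^2/900$. ∎

*Proof of Theorem 4.1.* Let $j_k$ be the first index with $\Delta_{j_k}>30R_k$. Then $\Delta_{j_k}\le60R_k$, and Proposition 6.6 gives $p_k(\Delta_j)<1/4$ for all $j\ge j_k$.

(i) By Hoeffding's inequality, all simulated probabilities are accurate within $1/8$ with probability at least $1-\varepsilon$. In that case the selected scale satisfies $p_k(\Delta)\le1/2$ and $\Delta\le60R_k$.

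For any $\Delta$ with $p_k(\Delta)\le1/2$, Proposition 6.1 and (4.4) show that the corresponding merge $\hat T_k$ satisfies

$$\mathbb P\big(\operatorname{err}_k(\hat T_k)>44\cdot2^j\Delta\big)\le\sum_{l\ge j}4e^{-4^l/2}\le6e^{-4^j/2}.$$

Choosing $2^j\le u<2^{j+1}$, we obtain

$$\mathbb P\big(\operatorname{err}_k(\hat T_k)>44u\Delta\big)\le6e^{-u^2/8}\tag{6.1}$$

for $u\ge1$. The bound is trivial for $0\le u<1$. Integrating it shows that

$$p_k(\Delta)\le1/2\quad\Longrightarrow\quad R_k\le\big(\mathbb E[\operatorname{err}_k(\hat T_k)^2]\big)^{1/2}\le44\sqrt{48}\,\Delta\le305\Delta.\tag{6.2}$$

Together with $\Delta\le60R_k$, this proves (i).

(ii) For $j\ge j_0$, let $k(j)$ be the largest $k\le n$ with $30R_k<\Delta_j$. By Proposition 6.1, the inequalities

$$\operatorname{err}_{k(j)}(T_{\Delta_j,\tau_j})\le22\tau_j\Delta_j,\qquad j\ge j_0,$$

all hold except with probability at most $\sum_{j\ge0}\delta/(2(j+1)^2)\le\delta$. Suppose that they hold, and fix any $k$. For $j\ge j_k$ we have $k\le k(j)$, so (4.4) gives

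$$\operatorname{err}_k(\bar T_\delta)\le44\tau_{j_k}\Delta_{j_k}\le2640\,\tau_{j_k}R_k .$$

The claim follows from $j_k\le\log_2(60R_k/R_0)$. ∎

*Remark 6.7.* Theorem 4.1 remains valid if $\boldsymbol a$ is any feasible point of (4.1) whose objective value, used in place of $M$, is nonnegative and within $10^{-3}$ of the optimum. Proposition 6.1 uses only feasibility. In Proposition 6.6, the integer $|\mathcal C^\emptyset\cap S|$ exceeds $M$ with probability at most $0.339(M+10^{-3})/(\lfloor M\rfloor+1)<0.34$, as required.

### 6.3. Proofs of the corollaries.

*Proof of Corollary 5.1.* Let $\Delta$ and $S$ be as in the definition of $\Lambda_k$. Apply Proposition 6.5 with $D=\Delta$ and $A=N_0\setminus S$. By (2.2), $\operatorname{cap}(A)\le\Delta^{-2}$. By Proposition 6.4(ii), $\mathbb E|\mathcal C^\emptyset\cap S|\le k$. Hence $q\ge0.6\cdot0.5$ and $R_k\ge\Delta/4$.

Conversely, let $\Delta=R_k/306$. By (6.2), $p_k(\Delta)>1/2$. By Markov's inequality, $\nu(21\Delta)\le|B|/6$ with probability above $1/2$. This event therefore meets the event in (4.3), which forces $|B|+M\le3k$. With $S$ from Proposition 6.2, the set $B\cup S$ shows that $\Lambda_{3k}\ge\Delta/6$. ∎

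*Proof of Corollary 5.2.* For each $i$, construct $\hat T_k$ for the target $Y_i$ from the other observations. Let $\Delta^{(i)}\le60R_k^{(i)}$ be its scale. Flag $i$ when $y_i$ differs from the estimate by more than $44\Delta^{(i)}\sqrt{8\ln(6n/\delta)}$. By (6.1) and a union bound, with probability at least $1-\delta$ this rule succeeds at every $i$ with resolution twice the threshold.

Conversely, let $\Delta=R_k^{(i)}/306$. By (6.2) and Proposition 6.6, there are two copies of the model in which, with probability at least $0.47$, $Y_i^2-Y_i^1=\Delta/10$ and the other observations differ in at most $2k$ entries. On this event, choose $\boldsymbol y$ with $y_i=Y_i^1$ and with its other entries within $k$ changes of both copies. A rule with resolution below $\Delta/10$ must accept $i$ in the first copy and flag it in the second. It therefore fails with probability at least $0.47/2>0.2$. ∎

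*Proof of Corollary 5.3.* The error bounds in Theorem 4.1 use only Propositions 6.1 and 6.6, which cover dominated models.

If $\Sigma\preceq\alpha^2\tilde\Sigma$, write $(\tilde\theta,\tilde{\boldsymbol Y})=(\theta,\boldsymbol Y)/\alpha+(\theta^\circ,\boldsymbol Y^\circ)$ with independent Gaussian summands. Let $T$ be an estimator for the dominated model, and condition on the second summand. Then $\boldsymbol y\mapsto\alpha\big(T(\boldsymbol y/\alpha+\boldsymbol Y^\circ)-\theta^\circ\big)$ is an estimator for the free field, and its worst-case error is $\alpha$ times that of $T$. Taking expectations gives $R_k\le\alpha\tilde R_k$. ∎

## 7. Conclusions.

In every Gaussian free field with known parameters, including the Wiener process with arbitrary times and noise variances, the smallest pointwise error under $k$ adversarial outliers can be approximated and attained within a universal constant in polynomial time. One conic quadratic problem per scale supplies both the estimator and, through its dual, the proof that no estimator does much better. The exact MAP estimator can be polynomially worse.

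The result has three main limitations. Our proof gives a constant $\kappa$ of order $10^4$, which we have not tried to optimize, and we have not tested the estimator numerically. The optimality is pointwise, and we do not claim it for squared error summed over targets that share one outlier budget. Finally, smoother processes, such as the integrated Wiener process, are not covered with a uniform constant.

## REFERENCES

[1] A. Aravkin, J. V. Burke, L. Ljung, A. Lozano, and G. Pillonetto, *Generalized Kalman smoothing: Modeling and algorithms*, Automatica, 86 (2017), pp. 63–86.

[2] J. Aru, T. Lupu, and A. Sepúlveda, *The first passage sets of the 2D Gaussian free field: Convergence and isomorphisms*, Communications in Mathematical Physics, 375 (2020), pp. 1885–1929.

[3] A. Bhathena, S. Fattahi, A. Gómez, and S. Küçükyavuz, *A parametric approach for solving convex quadratic optimization with indicators over trees*, arXiv:2404.08178, (2024).

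[4] A. Bhathena, S. Fattahi, A. Gómez, and S. Küçükyavuz, *Solving convex quadratic optimization with indicators over structured graphs*, arXiv:2603.02103, (2026).

[5] A. G. Bruce and R. D. Martin, *Leave-k-out diagnostics for time series*, Journal of the Royal Statistical Society: Series B, 51 (1989), pp. 363–401.

[6] I. Chang, G. C. Tiao, and C. Chen, *Estimation of time series parameters in the presence of outliers*, Technometrics, 30 (1988), pp. 193–204.

[7] S. Chen, F. Koehler, A. Moitra, and M. Yau, *Kalman filtering with adversarial corruptions*, arXiv:2111.06395, (2021).

[8] R. G. Edwards and A. D. Sokal, *Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm*, Physical Review D, 38 (1988), pp. 2009–2012.

[9] S. Farahmand, G. B. Giannakis, and D. Angelosante, *Doubly robust smoothing of dynamical processes via outlier sparsity constraints*, arXiv:1104.5286, (2011).

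[10] A. J. Fox, *Outliers in time series*, Journal of the Royal Statistical Society: Series B, 34 (1972), pp. 350–363.

[11] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems*, Cambridge University Press, 2017.

[12] A. Gómez, *Outlier detection in time series via mixed-integer conic quadratic optimization*, SIAM Journal on Optimization, 31 (2021), pp. 1897–1925.

[13] S. Han, A. Gómez, and J.-S. Pang, *On polynomial-time solvability of combinatorial Markov random fields*, arXiv:2209.13161, (2022).

[14] D. M. Hawkins and N. Cressie, *Robust kriging—a proposal*, Mathematical Geology, 16 (1984), pp. 3–18.

[15] S. B. Hopkins and A. Li, *Adversarially-robust inference on trees via belief propagation*, arXiv:2404.00768, (2024).

[16] P. J. Huber, *Robust estimation of a location parameter*, Annals of Mathematical Statistics, 35 (1964), pp. 73–101.

[17] P. J. Huber, *Robust confidence limits*, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 10 (1968), pp. 269–278.

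[18] S. Karlin and Y. Rinott, *Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions*, Journal of Multivariate Analysis, 10 (1980), pp. 467–498.

[19] S. Karlin and Y. Rinott, *Total positivity properties of absolute value multinormal variables with applications to confidence interval estimates and related probabilistic inequalities*, Annals of Statistics, 9 (1981), pp. 1035–1049.

[20] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[21] O. V. Lepski, *On a problem of adaptive estimation in Gaussian white noise*, Theory of Probability and Its Applications, 35 (1991), pp. 454–466.

[22] T. Lupu, *From loop clusters and random interlacements to the free field*, Annals of Probability, 44 (2016), pp. 2117–2146.

[23] T. Lupu and W. Werner, *A note on Ising random currents, Ising-FK, loop-soups and the Gaussian free field*, Electronic Communications in Probability, 21 (2016).

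[24] P. Moradi et al., *Adversarial robustness of nonparametric regression*, arXiv:2505.17356, (2025).

[25] S. Sheffield, *Random surfaces*, Astérisque, 304 (2005).

[26] M. Sion, *On general minimax theorems*, Pacific Journal of Mathematics, 8 (1958), pp. 171–176.

[27] D. P. Wiens, *Robustness in spatial studies I: Minimax prediction*, Environmetrics, 16 (2005), pp. 191–203.

[28] P. Zhao and Z. Wan, *Robust nonparametric regression under poisoning attack*, in Proceedings of the AAAI Conference on Artificial Intelligence, 2024.
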